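# Gaps and Smoothness in Geometrically Discounted Measures of Intelligence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper establishes limits on how far the choice of universal Turing machine can distort Legg's and Hutter's measure of intelligence. It assumes geometric time weights, at least two actions, and rewards that include 0 and 1, and it considers all deterministic agents, computable or not. For every machine that is universal in the usual sense, the scores of these agents form a finite union of intervals. Among machines that lengthen the programs of a fixed reference machine by at most $n$ bits, the largest possible number of intervals is $2^{\lambda n+O(\log n)}$, for an explicit exponent $\lambda$. The score of a uniformly random deterministic agent has an infinitely differentiable density, whose tail exponent does not depend on the machine.

**Keywords:** Kolmogorov complexity, universal intelligence, no free lunch theorem, invariance

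## 1. Introduction

Hibbard showed that a suitable universal Turing machine makes Legg's and Hutter's intelligence measure nearly proportional to performance in any one chosen computable environment (Legg and Hutter, 2006; Hibbard, 2009). He proposed a minimum program length as a remedy, and left open the problem of analyzing the distribution of measured intelligence among agents. Later work found further effects of the machine. It can open a gap in the set of scores and, when lifetime is finite, give every agent the same score (Leike and Hutter, 2015). With symmetric rewards it can tie all agents that ignore rewards (Alexander and Hutter, 2021).

This paper shows that, with geometric time weights and deterministic agents, much about the scores survives a change of machine. The next section gives the definitions and a basic estimate. The third section proves that the set of scores has finitely many gaps and bounds their number. The fourth section constructs machines that meet this bound, up to a polynomial factor, while obeying a minimum program length. The fifth section answers Hibbard's question for uniformly random deterministic agents, by determining the smoothness and the tail exponent of their distribution of scores.

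## 2. The Measure and Its Scores

Let $A$, $O$ and $R$ be finite sets of actions, observations and rewards, with $k=|A|\ge2$ and $\{0,1\}\subseteq R\subseteq[0,1]$. A *percept* is an element of $X=O\times R$, and $m=|X|$. The time weights are $w_t=(1-\gamma)\gamma^{t-1}$, where $0<\gamma<1$. The results involve four exponents:

$$\alpha=\frac{\ln m}{\ln(1/\gamma)},\qquad \beta=\frac{\alpha}{1+\alpha},\qquad \kappa=1+\frac{\ln(1/\gamma)}{\ln(2-\gamma)},\qquad \lambda=\kappa\Big(1+\frac1\alpha\Big).$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They may always depend on $A$, $O$, $R$ and $\gamma$.

A *history* of length $t$ is a string $h=a_1x_1\ldots a_tx_t$ of actions and percepts, and $r(h)$ is its last reward. An *agent* is any map $\pi$ from histories to actions. Let $H_t(\pi)$ be the set of the $m^t$ histories of length $t$ whose actions agree with $\pi$.

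A *mixture* is a nonnegative function $\xi$ on histories such that $\sum_x\xi(hax)=\xi(h)$ for all $h$ and $a$. Its *mass* $|\xi|$ is its value on the empty history. An *environment* is a mixture of mass 1, giving the probability of the percepts in $h$ when the actions in $h$ are taken. If $\xi\ge\eta$ pointwise, then $\xi-\eta$ is also a mixture. The value of an agent is:

$$V_\xi^\pi=\sum_{t\ge1}w_t\sum_{h\in H_t(\pi)}\xi(h)\,r(h).$$

This is linear in $\xi$ and lies in $[0,|\xi|]$. It is continuous in $\pi$ for the product topology, in which the set of agents is compact. Define $\xi_h(g)=\xi(hg)$ and $\pi_h(g)=\pi(hg)$. Then:

$$V_\xi^\pi=B_t(\pi)+\gamma^t\sum_{h\in H_t(\pi)}V_{\xi_h}^{\pi_h},\tag{1}$$

where $B_t(\pi)$, the contribution of the first $t$ rewards, depends only on the actions taken in the first $t$ steps. The *spread* of $\xi$ is:

$$D(\xi)=\max_\pi V_\xi^\pi-\min_\pi V_\xi^\pi.$$

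Varying only $\pi_h$ in (1) gives $D(\xi)\ge\gamma^{|h|}D(\xi_h)$.

For a prefix universal Turing machine (PUTM) $U$, let $K_U(\mu)$ be the length of the shortest program for the computable environment $\mu$. Put $\xi_U=\sum_\mu2^{-K_U(\mu)}\mu$, which has mass at most 1 by Kraft's Inequality. The intelligence, or *score*, of $\pi$ is $V^\pi=V^\pi_{\xi_U}$. Let $S_U\subseteq[0,1]$ be the compact set of all scores.

Universality enters through one family of environments. Fix an action $b$ and an observation $o$. Let $\tau$ be the environment that always answers $b$ with $(o,1)$ and every other action with $(o,0)$. Let $\nu_t$ give independent uniform percepts for $t$ steps and then behave as $\tau$.

**Definition.** A PUTM $U$ is *standard* if there are $n,d\ge1$ such that for all $t\ge0$:

$$K_U(\nu_t)\le n+d\log_2(t+2).\tag{2}$$

It has *overhead* $n$ over a PUTM $U_0$ if $K_U(\mu)\le K_{U_0}(\mu)+n$ for all $\mu$.

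A PUTM in the usual sense simulates any prefix machine at the cost of a constant number of bits. It is therefore standard, since $\nu_t$ is specified by $t$. The minimum-length machines that Hibbard's Proposition 2 builds from an ordinary universal machine are also standard. They retain the short programs for all but finitely many $\nu_t$, and at most double their lengths.

The following estimate says that the effect of $\tau$ cannot be canceled by mixing it with other environments.

**Lemma 1.** If $|\xi|\le z$ and $\xi\ge\delta z\tau$, where $\delta,z>0$, then $D(\xi)\ge\gamma z(\delta/2)^\kappa$.

**Proof.** Rescale so that $z=1$, and note that $\delta\le1$. Let $T$ be the least integer with $(2-\gamma)^T\delta/2\ge1$. Then $\gamma^T\ge\gamma(\delta/2)^{\kappa-1}$, so it suffices to show that $D(\xi)>\gamma^T\delta/2$. Suppose not. Then $D(\xi_h)\le\delta/2$ whenever $|h|\le T$.

Define the greatest gain and the greatest loss after $h$:

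$$P(h)=\max_\pi V^\pi_{\xi_h},\qquad N(h)=\max_\pi\big(\xi(h)-V^\pi_{\xi_h}\big).$$

Thus $\xi(h)=P(h)+N(h)-D(\xi_h)$. Let $y_t$ be the smallest of the numbers $P(h)$ and $N(h)$ over histories of length $t$ with $\tau(h)=1$. For such histories $\xi_h\ge\delta\tau$, so $y_t\ge\delta$.

Take such a history $h$ of length $t<T$. Let $h^+$ extend it by $b$ and $(o,1)$, and let $h^-$ extend it by another action and $(o,0)$. Both extensions have $\tau$-probability 1, so $\xi(h^\pm)\ge2y_{t+1}-\delta/2$. Gains and losses on other branches are nonnegative, so:

$$P(h)\ge(1-\gamma)\xi(h^+)+\gamma P(h^+),\qquad N(h)\ge(1-\gamma)\xi(h^-)+\gamma N(h^-).$$

Hence $y_t\ge(2-\gamma)y_{t+1}-(1-\gamma)\delta/2$, or equivalently:

$$y_t-\delta/2\ge(2-\gamma)(y_{t+1}-\delta/2).$$

Iterating gives $y_0-\delta/2\ge(2-\gamma)^T\delta/2\ge1$. This contradicts $y_0\le1$. □

Now let $\xi=\xi_U$, where $U$ satisfies (2). Call a history $h$ of length $t$ *light* if $\xi(h)\le2m^{-t}$. The values of $\xi$ on $H_t(\pi)$ sum to at most 1, so for every agent at least half of $H_t(\pi)$ is light. The term $\nu_t$ of $\xi$ gives $\xi_h\ge2^{-n}(t+2)^{-d}m^{-t}\tau$. Lemma 1 with $z=2m^{-t}$ then shows that every light history satisfies:

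$$2m^{-t}\theta_t\le D(\xi_h)\le2m^{-t},\qquad\text{where }\ \theta_t=\gamma\big(2^{-n-2}(t+2)^{-d}\big)^\kappa.\tag{3}$$

## 3. Finitely Many Gaps

If agents may randomize, their scores fill one interval, because agents can be mixed (Alexander et al., 2023). For deterministic agents, Leike and Hutter (2015, Theorem 11 and Remark 12) showed that the scores of computable agents are dense among all scores, and that the set of all scores can have a gap.

A single environment can produce infinitely many gaps. For $\gamma<1/2$ the values $V_\tau^\pi$ form a Cantor set, and Hibbard's Proposition 1 gives machines whose scores approximate $V_\tau^\pi/2$ as closely as desired. Nevertheless, on any standard machine only finitely many gaps remain.

**Proposition 1.** If $U$ satisfies (2), then $S_U$ is a finite union of disjoint closed intervals, each of length at least $c\,n^{-C}2^{-\lambda n}$. In particular there are at most $Cn^C2^{\lambda n}$ of them. The constants depend on $U$ only through $d$.

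**Proof.** Fix an agent $\pi$. Since $S_U$ is a compact subset of $[0,1]$, it suffices to find an interval of the stated length in $S_U$ that contains $V^\pi$.

Let $t_0$ be the least positive integer such that:

$$m^t\theta_{t+1}\ge16(t+1)^2/\gamma\quad\text{for all }t\ge t_0.\tag{4}$$

The definition of $\theta_t$ gives $t_0\le Cn$. Either $t_0=1$ or the inequality fails at $t_0-1$, so:

$$m^{t_0}\le Cn^C2^{\kappa n}.\tag{5}$$

For $t=t_0,t_0+1,\ldots$ in turn, select $\lfloor m^t/(4t^2)\rfloor$ light histories in $H_t(\pi)$, none of which extends a history selected earlier. This is possible because the selections of length $j$ account for a fraction at most $1/(4j^2)$ of each level from $j$ on, and $\sum_j1/(4j^2)<1/2$. By (4), the number selected at length $t$ is at least $m^t/(8t^2)$.

For a selected history $h$ of length $t$, consider replacing $\pi_h$ by a best or a worst agent for $\xi_h$, whichever changes the value more. By (1) and (3), the score changes by an amount $\Delta_h$ with:

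$$(\gamma/m)^t\theta_t\le|\Delta_h|\le2(\gamma/m)^t.$$

No selected history extends another. So any set $I$ of these replacements, finite or infinite, can be made together, and the resulting score is $V^\pi+\sum_{h\in I}\Delta_h$.

The numbers $|\Delta_h|$ are summable, and those at length $t$ total at least $\gamma^t\theta_t/(8t^2)$. By (4), those at length $t+1$ total at least $2(\gamma/m)^t$. So when the $|\Delta_h|$ are listed in order of length, each is at most the sum of those that follow it.

We now use Kakeya's argument for subsums (Kakeya, 1914). Take any target in $[0,\sum|\Delta_h|]$, and go through the list, subtracting each term that does not exceed the remainder. By induction the remainder is at most the sum of the terms not yet examined, so it tends to zero. Thus the subsums of the $|\Delta_h|$ fill this interval. The subsums of the $\Delta_h$ are the same set translated by the sum of the negative $\Delta_h$, and they include 0.

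Hence $S_U$ contains an interval through $V^\pi$ of length at least $\gamma^{t_0}\theta_{t_0}/(8t_0^2)$. Since $\gamma^{t_0}=(m^{t_0})^{-1/\alpha}$, inequality (5) shows that this is at least:

$$c\,n^{-C}\,2^{-\kappa n/\alpha}\,2^{-\kappa n}=c\,n^{-C}2^{-\lambda n}.\qquad\square$$

## 4. Machines with the Most Gaps

This section shows that the exponent $\lambda$ cannot be improved. Starting from a reference machine, we add environments that offset the effects of later actions. We then add environments that round the effects of earlier actions onto a lattice.

Two operations are needed. First, given $z\ge0$ and $g:A\to[0,z]$, there is a mixture of mass $z$ in which every agent with first action $a$ has value $g(a)$. After $a$, it puts mass $g(a)$ on reward 1 forever and the rest on reward 0 forever. Call this a *payment* of mass $z$. It is a randomized form of the environment in Hibbard's Proposition 3.

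Second, suppose that mixtures $\eta^{ax}$ are given for all $a$ and $x$, and that $\sum_x|\eta^{ax}|$ does not depend on $a$. They can be *joined* into a mixture $\eta'$ of that mass by setting $\eta'_{ax}=\eta^{ax}$. For an agent with first action $a$:

$$V_{\eta'}^\pi=(1-\gamma)\sum_x|\eta^{ax}|\,r(ax)+\gamma\sum_xV_{\eta^{ax}}^{\pi_{ax}}.\tag{6}$$

If $\eta^{ax}\ge\eta_{ax}$ for all $a$ and $x$, then $\eta'\ge\eta$.

**Lemma 2.** For every mixture $\eta$ and integer $T\ge0$ there is a mixture $\eta'\ge\eta$ of mass $(2-\gamma)^T|\eta|$ in which every agent's value is within $\gamma^T|\eta|/2$ of $|\eta'|/2$.

**Proof.** For $T=0$ take $\eta'=\eta$. Assume the statement for $T$, and put $\ell=(2-\gamma)^T$. Apply it to each $\eta_{ax}$ and join the results, obtaining mass $\ell|\eta|$. Let $\rho(a)=\sum_x\eta(ax)r(ax)$, which lies in $[0,|\eta|]$. By (6), an agent with first action $a$ has value within $\gamma^{T+1}|\eta|/2$ of:

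$$(1-\gamma)\ell\rho(a)+\gamma\ell|\eta|/2.$$

Add a payment of mass $(1-\gamma)\ell|\eta|$ with $g(a)=(1-\gamma)\ell(|\eta|-\rho(a))$. The mass becomes $(2-\gamma)\ell|\eta|$, and the displayed quantity becomes half of this mass. □

**Lemma 3.** For every mixture $\eta$, integers $T,t\ge0$ and real $\sigma>0$, there is a mixture $\eta'\ge\eta$ of mass:

$$(2-\gamma)^T|\eta|+\sigma\sum_{j=0}^t(m/\gamma)^j$$

in which every agent's value is within $\gamma^{t+T}|\eta|/2$ of the lattice $\sigma\mathbb Z$.

**Proof.** Use induction on $t$. For $t=0$, apply Lemma 2 and add a payment of mass $\sigma$ whose constant value rounds the common approximate value up to a multiple of $\sigma$.

Assume the statement for $t$. Apply it to each $\eta_{ax}$ with spacing $\sigma/\gamma$. For every $a$, the resulting masses sum over $x$ to:

$$(2-\gamma)^T|\eta|+\sigma\sum_{j=1}^{t+1}(m/\gamma)^j,$$

so the mixtures can be joined. The second term of (6) is then within $\gamma^{t+1+T}|\eta|/2$ of $\sigma\mathbb Z$. The first term depends only on $a$, so one more payment of mass $\sigma$ rounds it up to a multiple of $\sigma$. □

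The next lemma adapts the machine in Hibbard's Proposition 1. It respects the fact that the measure counts each environment once, however many programs compute it.

**Lemma 4.** Let $U_0$ be a PUTM, $n\ge1$ an integer, $\zeta$ a mixture of mass $1/2$, and $\varepsilon>0$. There is a PUTM $U$ with overhead $n$ over $U_0$, and with no program shorter than $n$, under which every agent's score is within $\varepsilon$ of its value in $\zeta+2^{-n}\xi_{U_0}$.

**Proof.** Approximate the conditional probabilities of the environment $2\zeta$ by rational ones over a finite number of steps. With enough steps and enough accuracy, every environment that begins with this table has values within $\varepsilon$ of those of $2\zeta$, uniformly over agents.

Infinitely many distinct computable environments begin with the table. Their $U_0$-weights are summable, so we can choose $2^{n-1}$ of them with total $U_0$-weight at most $\varepsilon$. Index them as $\mu_q$ by the binary strings $q$ of length $n-1$. Let $U(1q)$ compute $\mu_q$, let $U(0^np)=U_0(p)$, and accept no other programs. Then:

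$$\xi_U=2^{-n}\sum_q\mu_q+2^{-n}\xi_{U_0}-2^{-n}\sum_q2^{-K_{U_0}(\mu_q)}\mu_q.$$

The values in the first term are within $\varepsilon/2$ of those in $\zeta$, and the last term has mass at most $\varepsilon/2$. □

**Proposition 2.** Let $U_0$ be a standard PUTM. For every sufficiently large $n$ there is a PUTM $U$, with overhead $n$ over $U_0$ and no program shorter than $n$, such that $S_U$ consists of at least $c\,n^{-(1+1/\alpha)}2^{\lambda n}$ disjoint closed intervals, each of length at most $C2^{-\lambda n}$.

**Proof.** Put $\eta=2^{-n}\xi_{U_0}$. Let $T$ be the largest integer with $(2-\gamma)^T2^{-n}\le1/8$, and put $u=\gamma^T2^{-n}$. Let $t$ be the largest integer with $16um^t\le1/8$, and put $\sigma=8\gamma^tu$. For large $n$ both integers are nonnegative, and:

$$u=\Theta(2^{-\kappa n}),\qquad\sigma=\Theta(u^{1+1/\alpha})=\Theta(2^{-\lambda n}).$$

Take $\eta'$ from Lemma 3. Its values are within $\sigma/16$ of $\sigma\mathbb Z$. Since $m/\gamma\ge2$:

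$$|\eta'|\le1/8+2\sigma(m/\gamma)^t=1/8+16um^t\le1/4.$$

It remains to make the values occupy many lattice points. For this we use a mixture $\chi$ of mass $z=1/2-|\eta'-\eta|\ge1/4$. Let $J$ be the least nonnegative integer with $2^{m^J}\ge1/\sigma$, so that $m^J\le Cn$. Let $\chi$ give uniform percepts for $J$ steps. If these percepts form the string $y$ and the next action is $a$, it then gives reward 1 forever with probability $q(y,a)$, and otherwise reward 0 forever. Writing $a_y^\pi$ for that action of $\pi$:

$$V_\chi^\pi=v_0+z(\gamma/m)^J\sum_{y\in X^J}q(y,a_y^\pi),$$

where $v_0$ depends on neither $\pi$ nor $q$. Put:

$$M=\lfloor z(\gamma/m)^J/\sigma\rfloor\ge c\,n^{-(1+1/\alpha)}2^{\lambda n}.$$

Choose $q$ at random so that the numbers $z(\gamma/m)^Jq(y,a)$ are independent and uniform on $\{\sigma,2\sigma,\ldots,M\sigma\}$. Every value in $\eta'+\chi$ is then within $\sigma/16$ of a point $v_0+j\sigma$. Call the integer $j$ the agent's *index*.

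Since $M\le2^{m^J}$, we can fix $M$ agents whose maps $y\mapsto a_y^\pi$ are distinct. For any two of them, some $q(y,a)$ occurs in the value of one and not the other. Conditioning on the rest of $q$ shows that they have equal indices with probability at most $1/M$. So for some $q$, at most $2M$ ordered pairs of these agents, including the diagonal pairs, have equal indices. By the Cauchy–Schwarz inequality, at least $M/2$ different indices occur.

Apply Lemma 4 with $\zeta=\eta'-\eta+\chi$ and $\varepsilon=\sigma/16$. The machine $U$ is standard, so $S_U$ is a finite union of closed intervals. It lies in the disjoint neighborhoods of radius $\sigma/8$ of the points $v_0+j\sigma$, and meets at least $M/2$ of them. □

A machine with overhead $n$ over a fixed standard $U_0$ satisfies (2) with a fixed $d$ and with $n+O(1)$ in place of $n$. Propositions 1 and 2 therefore show that **the largest number of intervals at overhead $n$ is $2^{\lambda n+O(\log n)}$**. Requiring all programs to have length at least $n$ does not change this. With binary percepts and $\gamma=1/2$, for example, $\lambda\approx5.42$.

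Hibbard also asked for a PUTM under which all agents tie to within $\varepsilon$. His own Proposition 1, applied to a constant environment, gives spread at most $2^{-n}$ with overhead $n$. The lemmas above identify the best possible rate.

**Corollary.** For a fixed standard $U_0$, the infimum of $D(\xi_U)$ over PUTMs with overhead $n$ over $U_0$ is $\Theta(2^{-\kappa n})$.

**Proof.** The lower bound is Lemma 1 with $z=1$ and $\delta=2^{-n-K_{U_0}(\tau)}$. For the upper bound take $\eta$, $T$ and $u$ as in the last proof, and $\eta'$ from Lemma 2. Bring $\eta'-\eta$ up to mass $1/2$ with a payment of value 0, and apply Lemma 4 with $\varepsilon=u$. The spread is at most $3u$. □

## 5. The Distribution of Measured Intelligence

A distribution of scores requires a population of agents. We use the uniform one, in which a *random agent* has independent uniform actions $\pi(h)$ at all histories $h$. By (1), its score distribution is the limit, as $t$ grows, of the distribution obtained by counting all lookup tables for the first $t$ steps, continued in any way.

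First we show that spread forces variance.

**Lemma 5.** Suppose $|\xi|\le z$ and $D(\xi)\ge\theta z$, where $z>0$ and $0<\theta\le1$. For a random agent, $\operatorname{Var}(V_\xi^\pi)\ge c\,\theta^Cz^2$.

**Proof.** Rescale so that $z=1$, and let $T$ be the least integer with $\gamma^T\le\theta/4$. Let $Q(h,a)$ be the mean value in $\xi_h$ of a random agent whose first action is $a$, minus the mean value of an unrestricted random agent. Let $Z_t$ be the conditional mean of $V_\xi^\pi$ given the actions of $\pi$ at histories shorter than $t$. By (1), $|V_\xi^\pi-Z_T|\le\gamma^T$ and:

$$Z_{t+1}-Z_t=\gamma^t\sum_{h\in H_t(\pi)}Q(h,\pi(h)).\tag{7}$$

Some agent has $|V_\xi^\pi-Z_0|\ge\theta/2$, and hence $|Z_T-Z_0|\ge\theta/4$. The sums (7) for $t<T$ have fewer than $m^T$ terms in all. So for some action $a$ and some history $h$ of length $t<T$:

$$\gamma^t|Q(h,a)|\ge\theta/(4m^T).$$

A random agent has $h\in H_t(\pi)$ and $\pi(h)=a$ with probability $k^{-t-1}\ge k^{-T}$. Given the actions at shorter histories, the terms of (7) are independent with mean zero. Martingale increments are orthogonal, so:

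$$\operatorname{Var}(V_\xi^\pi)\ge\mathbf E(Z_{t+1}-Z_t)^2\ge k^{-T}\theta^2/(16m^{2T}).$$

The result follows from $T\le1+\ln(4/\theta)/\ln(1/\gamma)$. □

In the rest of this section constants may depend on $U$. The next proof uses the Fourier method for infinite convolutions (Jessen and Wintner, 1935). The score is not itself a sum of independent terms, but it becomes one when the agent's early actions are fixed.

**Proposition 3.** For every standard $U$, the score of a random agent has an infinitely differentiable density $f$ on $\mathbb R$. Its characteristic function $\varphi(s)=\mathbf E\,e^{isV^\pi}$ satisfies, for all sufficiently large $|s|$:

$$|\varphi(s)|\le\exp\!\big(-|s|^\beta/(\ln|s|)^C\big).\tag{8}$$

**Proof.** Write $\xi=\xi_U$. Let $t$ be the least integer with $(m/\gamma)^t\ge2|s|$. Then:

$$\frac{\gamma}{2m}<|s|(\gamma/m)^t\le\frac12,\qquad m^t\ge|s|^\beta,\qquad t\le C\ln|s|.$$

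Condition on the actions at histories shorter than $t$. This fixes $B_t(\pi)$ and $H_t(\pi)$ in (1). The variables $Y_h=V_{\xi_h}^{\pi_h}$, for $h\in H_t(\pi)$, are then independent, and each $\pi_h$ is a random agent.

If $h$ is light, then $0\le Y_h\le2m^{-t}$. Also $\operatorname{Var}(Y_h)\ge c\,\theta_t^Cm^{-2t}$ by (3) and Lemma 5. Let $Y_h'$ be an independent copy of $Y_h$, so that $|s\gamma^t(Y_h-Y_h')|\le1$. Using $\cos y\le1-y^2/3$ for $|y|\le1$:

$$\big|\mathbf E\,e^{is\gamma^tY_h}\big|^2=\mathbf E\cos\big(s\gamma^t(Y_h-Y_h')\big)\le1-\tfrac23s^2\gamma^{2t}\operatorname{Var}(Y_h)\le1-c\,\theta_t^C.$$

Whatever actions we conditioned on, at least $m^t/2$ of the histories are light. Multiplying over them and then averaging gives:

$$|\varphi(s)|\le\exp(-c\,m^t\theta_t^C).$$

Since $\theta_t\ge c\,t^{-C}$, this proves (8). Therefore $|s|^j\varphi(s)$ is integrable for every $j$, and Fourier inversion gives an infinitely differentiable density. □

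In particular $f$ is bounded, so two independent random agents score within $\varepsilon$ of each other with probability at most $C\varepsilon$. No standard machine can tie even a positive fraction of agents.

The last result describes the tails. It applies to both edges of every gap, to the lowest score, and to the highest score, which is that of AIXI defined from $\xi_U$.

**Proposition 4.** Let $U$ be standard, and let $v$ be an endpoint of one of the disjoint intervals making up $S_U$. For a random agent and all sufficiently small $\varepsilon>0$:

$$\exp(-C\varepsilon^{-\alpha})\le\Pr\big(|V^\pi-v|\le\varepsilon\big)\le\exp\!\Big(-\frac{\varepsilon^{-\alpha}}{(\ln(1/\varepsilon))^C}\Big).$$

**Proof.** For the lower bound, take an agent $\pi^*$ with score $v$ and the least $t$ with $\gamma^t\le\varepsilon$. The sets $H_0(\pi^*),\ldots,H_{t-1}(\pi^*)$ contain fewer than $m^t\le m\varepsilon^{-\alpha}$ histories in all. A random agent agrees with $\pi^*$ on all of them with probability at least $k^{-m^t}$. In that case its score is within $\gamma^t$ of $v$, by (1).

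For the upper bound, let $C_0$ be the constant in (8), and put:

$$s_j=\big(j(\ln j)^{C_0+2}\big)^{1/\beta}.$$

For large $j$ and $|s|\ge s_j$ we have $|s|^\beta/(\ln|s|)^{C_0+1}\ge j+2$, so $|\varphi(s)|\le|s|^{-j-2}$. Hence:

$$\sup|f^{(j)}|\le\int|s|^j|\varphi(s)|\,ds\le4s_j^{j+1}.$$

By Proposition 1, $f$ vanishes on an interval on one side of $v$, so all its derivatives vanish at $v$. Taylor's theorem and $j!\ge(j/e)^j$ give, for $|y-v|\le\varepsilon$:

$$f(y)\le4s_j\,(e\varepsilon s_j/j)^j.$$

Here $s_j/j=j^{1/\alpha}(\ln j)^{(C_0+2)/\beta}$. Fix $C_1>\alpha(C_0+2)/\beta$ and take:

$$j=\big\lceil\varepsilon^{-\alpha}/(\ln(1/\varepsilon))^{C_1}\big\rceil.$$

Then $\varepsilon s_j/j\to0$ as $\varepsilon\to0$, while $s_j$ grows only polynomially in $j$. So $f(y)\le e^{-j}$ for small $\varepsilon$. Integrating over $|y-v|\le\varepsilon$ completes the proof. □

This also shows that $\beta$ is the best exponent in (8) for every standard machine. If (8) held with some $\beta'\in(\beta,1)$, the same argument would give the upper bound with $\beta'/(1-\beta')>\alpha$ in place of $\alpha$. That would contradict the lower bound.

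## 6. Conclusion

The reference machine can rearrange the ranking of agents, but with geometric time weights it has limited control over the scores of deterministic agents as a whole. For every standard machine those scores fill finitely many intervals. An overhead of $n$ bits can produce $2^{\lambda n+O(\log n)}$ intervals and no more, with or without a minimum program length of $n$. A uniformly random deterministic agent has a smooth score density, and comes within $\varepsilon$ of the best score with probability $\exp(-\varepsilon^{-\alpha+o(1)})$. The exponents depend only on the discount and the number of percepts.

The bounds leave a polynomial factor in $n$ undetermined in the number of intervals, and a power of $\ln(1/\varepsilon)$ in the exponent of the tails. The machines of Proposition 2 contain large tables, so it remains open whether a limit on state-symbol complexity forces fewer gaps. It would also be interesting to know whether the density stays smooth for time weights that decay polynomially.
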